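# THE COMPUTATIONAL PRICE OF JOINT RANK AND VARIABLE SELECTION IN FINITE MIXTURE REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mixtures of a fixed number of regressions with $q$ responses, $p$ Gaussian predictors and a common unknown diagonal noise covariance. The regression matrices have rank at most $r$ and use at most $s$ predictors. Exhaustive model selection estimates the density at the rate given by the dimension $r(s+q)$. We construct a polynomial-time estimator, adaptive in $r$ and $s$ and requiring no separation between clusters, whose total variation error is $\sqrt{N/n}$ up to logarithms, where
$$N=q\,(r^2\wedge S)+(r^2\wedge q)\,S,\qquad S=s^2\wedge p.$$
We prove a matching lower bound for low-degree polynomials, for all values of $(p,q,r,s)$. In this sense, efficient computation squares both the rank and the number of variables, whereas rank selection has no such cost in a single regression. When the variances are known, the last term of $N$ becomes $rS$ in both bounds.

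## 1. Introduction

In a mixture of multivariate regressions, the response $Y\in\mathbb R^q$ is linked to the predictor $X\in\mathbb R^p$ by
$$Y=\beta_ZX+E,$$
where $Z\in\{1,\dots,K\}$ is a hidden label and $E$ is Gaussian noise. Each cluster carries $pq$ coefficients. If the matrices $\beta_k$ have rank $r$ and $s$ nonzero columns, only about $r(s+q)$ of them are free.

For a single regression, this gain is well understood. Bunea, She and Wegkamp, in [3], and Giraud, in [14], show that a truncated singular value decomposition takes full advantage of a low rank. Joint selection of rank and variables is studied in [4]. Devijver, in [8], extends it to mixtures with unknown diagonal covariances, building on Städler et al. [23], and proves an oracle inequality for a penalized likelihood.

That inequality leaves open which rate can actually be computed. The full model collection is exponentially large, and the likelihood is not concave within each model. The collection is therefore reduced by a Lasso, and the author notes that the quality of the best remaining model is not controlled in general [8, Section 4.2 of the journal version].

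We give a polynomial-time estimator and a matching low-degree lower bound. The resulting rate shows two effects that are absent from the oracle inequality.

- **Hidden labels square the rank.** This happens even without variable selection. For $s=p=q$, the dimension $rp$ is replaced by $r^2p\wedge p^2$, so a rank above $\sqrt p$ brings no gain.
- **Unknown variances have a computational cost.** They add only $q$ parameters, but they can multiply the required sample size by $r$.

The closest lower bounds concern one response and two symmetric clusters. There, the passage from $s$ to $s^2$ is established, in different computational frameworks, by Fan et al. [13], Brennan and Bresler [2], and Arpino and Venkataramanan [1]. Lyu and Xia, in [19], prove a computational gap for location mixtures of matrices, using a signal of rank one. Chen et al., in [7], give an algorithm for mixtures of low-rank trace regressions with a scalar response. To our knowledge, neither of the two effects above was known.

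On the algorithmic side, Moitra and Valiant [21] learn any Gaussian mixture with fixed $K$. For one response, Diakonikolas and Kane [10] and Cao, Qi and Wang [5] obtain polynomial dependence on $K$. These results give polynomial sample sizes without sharp exponents. For bounded location mixtures, Doss et al. [11] find the sharp rate, and He and Cheng [15] attain it in polynomial time.

These last two papers start by reading the span of the centers from a second moment matrix. With several responses, this is impossible. The corresponding moment only gives the polynomial $\sum_k\pi_k(u^t\beta_kv)^2$, which does not determine the span of the $\beta_k$. For instance,
$$(u_1v_1+u_2v_2)^2+(u_1v_2-u_2v_1)^2=(u_1v_1-u_2v_2)^2+(u_1v_2+u_2v_1)^2,$$
and the two spans are orthogonal. Our main algorithmic tool turns a noisy sum of $K$ squares of bilinear forms into a short list of tuples, one of which is close to the true one.

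Section 2 presents the model and outlines the procedure. Section 3 states the results, and Section 4 works them out in several regimes. All proofs are in the appendices.

## 2. The model and the procedure

### 2.1. Mixture model

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm. We observe $n$ independent copies of $(X,Y)$, where
$$X\sim N(0,I_p),\qquad Y\mid X=x\ \sim\ \sum_k\pi_k\,N(\beta_kx,\Sigma),$$
and $\Sigma$ is diagonal and positive definite. The joint density is denoted by $f$.

Fix $K\ge2$ and $L\ge2$, and let $1\le r\le s\wedge q$ and $s\le p$. We assume that there are at most $K$ clusters, that every $\beta_k$ has rank at most $r$, and that all $\beta_k$ vanish outside a set $J$ of at most $s$ columns. Under these assumptions we consider two classes.

- The class $\mathcal A(r,s)$ requires $|\Sigma^{-1/2}\beta_k|\le L$. Weights and variances are arbitrary.
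- The class $\mathcal B(r,s)$ requires $\pi_k\ge1/L$, $L^{-1}I\preceq\Sigma\preceq LI$ and $|\beta_k|\le(npq)^L$. The signal may be weak, strong, or spread over many scales.

Neither class assumes separation or a lower bound on nonzero singular values. By *known variances* we mean the subclasses with $\Sigma=I$.

### 2.2. Procedure

We identify a $q\times p$ matrix $A$ with the polynomial $u^tAv$. Thus $A^m$, and the product $AB$ of two such forms, are products of polynomials. The Hermite moments of $(X,Y)$ give unbiased estimates of
$$T_m=\sum_k\pi_k\beta_k^m.$$
On $\mathcal A(r,s)$, the procedure has four steps.

1. Find a subspace of responses and a set of predictors that carry most of the signal.
2. Decompose $T_2$ on this reduced space, which gives a list of rough candidates.
3. Linearize $T_1,\dots,T_{2K}$ around each candidate, and fit them by a convex program.
4. Select one fitted mixture on held-out data.

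On $\mathcal B(r,s)$, the same steps are applied to groups of nearby clusters, at decreasing scales.

## 3. Statistical and computational rates

### 3.1. Notations

Put $\ell=\log(20npq)$, $S=s^2\wedge p$, and
$$D=r(s+q),\qquad N_0=q(r^2\wedge S)+rS,\qquad N=q(r^2\wedge S)+(r^2\wedge q)S.$$
Then $D\le r(q+S)\le N_0\le N$.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $K$ and $L$. We write $x\lesssim y$ for $x\le C\ell^Cy$. Running time counts real arithmetic operations and Gaussian draws, with spectral decompositions counted as polynomial.

Polynomials in $w=(u,v)$ carry the inner product for which the monomials are orthogonal and $|w^\alpha|^2=\alpha!$. On bilinear forms, this is the Frobenius inner product.

### 3.2. Upper bounds

We first record the benchmark without computational constraint. It is standard, and it is the analogue in our setting of the bound of [8] for the full collection.

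**Proposition 3.1.** *On each of the two classes, there is an estimator with $\mathrm{TV}(\hat f,f)\lesssim\sqrt{D/n}$ with probability at least $1-1/n$.*

**Theorem 3.2.** *For each of the two classes, there is a randomized estimator $\hat f$, computed in time $(2npq)^C$ without knowledge of $r$ and $s$, with the following property. For every $(r,s)$ and every $f$ in the class, with probability at least $1-1/n$,*
$$\mathrm{TV}(\hat f,f)\le C\ell^C\sqrt{N/n}.$$
*With known variances, $N$ may be replaced by $N_0$.*

*The estimator is a mixture of at most $K$ Gaussian regressions with a common diagonal covariance. For the class $\mathcal A$, it satisfies $|\hat\Sigma^{-1/2}\hat\beta_k|\le C$.*

### 3.3. Lower bound

We use the low-degree framework for estimation of Schramm and Wein [22]. The target is the moment $T_2$. An estimator of $T_2$ has *degree $d$* if each of its coefficients is a polynomial of degree at most $d$ in the sample.

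**Theorem 3.3.** *There are absolute constants $c,C>0$ such that the following holds whenever $C\le N\le n$ and $d\ge1$. There is a prior supported in $\mathcal A(r,s)\cap\mathcal B(r,s)$ under which every estimator $\hat T$ of degree $d$ satisfies*
$$\mathbb E|\hat T-T_2|^2\ge\frac{c}{d^{C}}\,\frac Nn.$$
*The prior charges only mixtures of two equally weighted clusters $\beta$ and $-\beta$.*

*With known variances, the statement holds with $N_0$ in place of $N$. It then holds even for estimators that have degree $d$ in the responses and depend arbitrarily on the predictors.*

The next proposition links the two losses.

**Proposition 3.4.** *Let $f$ be in the support of one of these priors. Let $f'$ be a mixture of regressions with common diagonal covariance $\Sigma'$ and $|\Sigma'^{-1/2}\beta'_k|\le C$. If $\eta=\mathrm{TV}(f,f')\le1/3$, then $|T_2'-T_2|\le C'\eta\log^{C'}(1/\eta)$.*

Thus, on these priors, our estimator for $\mathcal A$ estimates $T_2$ with squared error $\lesssim N/n$. Conversely, a bounded mixture estimator that improved on Theorem 3.2 by more than polylogarithmic factors would give an estimator of $T_2$ better than every polynomial of polylogarithmic degree.

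**Remark 3.5.** Theorem 3.3 is unconditional for polynomials. As usual, it is evidence rather than proof of hardness for all polynomial-time algorithms. It also applies to the larger model of [8], where each cluster has its own covariance. Theorem 3.2 requires a common covariance and a Gaussian design. Its output matrices are not constrained to be sparse or of low rank, and the exponent of its running time is large.

## 4. Examples

Table 1 gives the three dimensions up to constants.

**Table 1.** Effective dimensions.

| Regime | Exhaustive search, $D$ | Known variances, $N_0$ | Unknown variances, $N$ |
|---|---|---|---|
| $q=1$ | $s$ | $s^2\wedge p$ | $s^2\wedge p$ |
| $s=p=q$ | $rp$ | $r^2p\wedge p^2$ | $r^2p\wedge p^2$ |
| $q=r$, $s^2\le p$ | $rs$ | $rs^2$ | $rs^2$ |
| $r^2\le q\le s^2\le p$ | $r(s+q)$ | $r^2q+rs^2$ | $r^2s^2$ |

The first line is the known gap for one response.

For the second line, take clusters $\pm\beta$ with $|\beta|=\tau$ and $r$ equal singular values. The cross-covariance of $X$ and $Y$ vanishes, so the usual reduced-rank estimator sees no signal. The range of $\beta$ appears in the covariance of $Y$ through spikes of size $\tau^2/r$. These become visible when $n\tau^4$ reaches $r^2q$.

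In the last line, the hard matrices have $r$ nonzero rows, which are orthogonal. Then $\beta\beta^t$ is diagonal and can be absorbed in the unknown variances. Rows and columns must be found together, and the two costs multiply.

## 5. Appendices

Sections 5.1 to 5.6 prove the upper bounds. There, $N$ stands for $N_0$ when the variances are known, and $\varepsilon=\sqrt{N/n}$. We may assume $\varepsilon\le c\ell^{-C}$ for constants of our choice, since otherwise Theorem 3.2 is trivial.

The sample is cut into at most $C\ell^C$ equal batches. Each stage uses a fresh batch, so everything computed earlier is treated as fixed. Each probabilistic bound below fails with probability at most $e^{-C_*\ell}$, where the constant $C_*$ is as large as we wish. The analysis uses $\lesssim pq$ such bounds, so we assume that they all hold.

### 5.1. Polynomials and moments

We recall some standard facts; see [16]. The polynomial norm is invariant under rotations, and $|P|^2=\mathbb E|P(\zeta)|^2$ for a standard complex Gaussian vector $\zeta$. Multiplication by $w_i$ is adjoint to $\partial_i$. In bounded degree, $|PQ|\le C|P||Q|$. For bilinear forms, $|A^m|\le m!|A|^m$, $|AB|\le2|A||B|$, and
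$$\langle A^2,BB'\rangle=2\langle A,B\rangle\langle A,B'\rangle+2\operatorname{tr}(AB^tAB'^t),\tag{1}$$
with matrix products inside the trace.

Let $H_P$ be obtained from $P$ by replacing each monomial with the corresponding Hermite polynomial. The map $P\mapsto H_P$ is an isometry into Gaussian $L^2$. For a random vector $z$, the mean $\mathbb EH_P(z)$ is the inner product of $P$ with the series $\mathbb Ee^{w^tz-|w|^2/2}$. For $z=(Y,X)$, this series is
$$\sum_k\pi_k\exp\Big(u^t\beta_kv+\tfrac12u^t(\Sigma+\beta_k\beta_k^t-I)u\Big).\tag{2}$$
Its part of bidegree $(m,m)$ is $T_m/m!$.

We also use hypercontractivity: a Gaussian polynomial $\xi$ of degree $j$ satisfies $\|\xi\|_{L^t}\le(t-1)^{j/2}\|\xi\|_{L^2}$ for $t\ge2$. Finally, put $G=\sum_k\pi_k\beta_k\beta_k^t$, so that $\operatorname{Cov}Y=\Sigma+G$.

**Lemma 5.1.** *Let $R$ have bidegree $(m,m)$ with $m\le2K$, and suppose that it is a polynomial in at most $3K$ bilinear forms. For a standard real Gaussian vector $g$, we have $\mathbb E|R(\cdot,g)|^2\le C|R|^2$.*

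*Proof.* For fixed complex $\zeta$, the polynomial $v\mapsto R(\zeta,v)$ depends, after a real rotation, on at most $6K$ coordinates. On polynomials of degree $m$ in $6K$ variables, the real and complex Gaussian $L^2$ norms are equivalent. Integrate this comparison over a complex Gaussian $\zeta$. ∎

**Lemma 5.2.** *Consider two mixtures with at most $K$ clusters, matrices of norm at most $\rho$ with $\rho\ge1$, and covariances between $cI$ and $CI$. Then $|G-G'|\le C|T_2-T_2'|$ and*
$$\mathrm{TV}(f,f')\le C\rho^{2K}\sum_{m=1}^{2K-1}|T_m-T'_m|+C|\Sigma-\Sigma'|.$$

*Proof.* Since $u^tGu=\mathbb ET_2(u,g)$, the first claim follows from Jensen's inequality and Lemma 5.1.

By Pinsker's inequality, replacing $\Sigma'$ by $\Sigma$ costs at most $C|\Sigma-\Sigma'|$, so assume $\Sigma'=\Sigma$. We compare moments by interpolation, as Wu and Yang do in one dimension [25]. Fix $x$ and a function $\varphi$ with $|\varphi|\le1$, and put $h(\mu)=\mathbb E\varphi(\mu+\Sigma^{1/2}g)$. Gaussian integration by parts and Bessel's inequality give $|\nabla^jh|\le C$ for $j<2K$.

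Let $\mu_0,\dots,\mu_{2K-1}$ list the points $\beta_kx$ and $\beta'_kx$. Kergin's interpolation polynomial [17, 20],
$$\sum_{j=0}^{2K-1}\int_{t_i\ge0,\ t_1+\dots+t_j\le1}\nabla^jh\Big(\mu_0+\sum_{i=1}^jt_i(\mu_i-\mu_0)\Big)[\mu-\mu_0,\dots,\mu-\mu_{j-1}]\,dt,$$
agrees with $h$ at these points. Its coefficient tensors have norm at most $C(1+\max_i|\mu_i|)^{2K}$. Hence the total variation distance given $X=x$ is at most
$$C(1+\max_i|\mu_i|)^{2K}\sum_{m=1}^{2K-1}|(T_m-T_m')(\cdot,x)|.$$
Integrate in $x$, using the Cauchy–Schwarz inequality and Lemma 5.1. ∎

Define $\hat T_m$ by letting $\langle\hat T_m,P\rangle$ be the batch average of $m!H_P(Y,X)$, for $P$ of bidegree $(m,m)$. It is unbiased by (2). Bidegree $(2,0)$ gives in the same way an unbiased estimate $\hat\Gamma$ of $\operatorname{Cov}Y$.

**Lemma 5.3.** *Suppose $|\beta_k|\le C$, $|\Sigma-I|\le C$ and $m\le2K$. For $P$ of bidegree $(m,m)$ or $(2,0)$, and $t\ge2$,*
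$$\|H_P(Y,X)\|_{L^t}\le Ct^C|P|.\tag{3}$$
*Let $\Phi$ be a fixed bilinear map from $\mathbb R^a\times\mathbb R^b$ to polynomials of bidegree $(m,m)$, with $|\Phi(h,h')|\le C|h||h'|$ and $a+b\le CN$. With high probability,*
$$\sup_{|h|=|h'|=1}|\langle\hat T_m-T_m,\Phi(h,h')\rangle|\lesssim\sqrt{(a+b)/n}.\tag{4}$$
*Likewise, $\|\hat\Gamma-\operatorname{Cov}Y\|\lesssim\sqrt{q/n}$.*

Taking $b=1$ shows that the projection of $\hat T_m-T_m$ on a fixed space of dimension $a$ has norm $\lesssim\sqrt{a/n}$.

*Proof.* Let $Q(u)$ be homogeneous of degree $m$, and let $Y\sim N(\mu,\Sigma)$. The chaos expansion gives
$$\mathbb EH_Q(Y)^2\le C\sum_{j\le m}|\mathbb E\nabla^jH_Q(Y)|^2.$$
Each entry of $\mathbb E\nabla^jH_Q(Y)$ is the inner product of a $j$th derivative of $Q$ with a homogeneous part of $\exp(u^t\mu+\frac12u^t(\Sigma-I)u)$. That part has norm at most $C(1+|\mu|)^m$. The squared norms of the $j$th derivatives of $Q$ sum to at most $m!|Q|^2$. Therefore
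$$\mathbb EH_Q(Y)^2\le C(1+|\mu|)^{2m}|Q|^2.$$
Now $H_P(Y,X)=H_{Q_X}(Y)$, where the coefficients of $Q_X$ are polynomials of bounded degree in $X$ and $\mathbb E|Q_X|^2=|P|^2$. Conditionally on the label, the Cauchy–Schwarz inequality and hypercontractivity give (3) for $t=2$, and then for all $t$.

For (4), let $\Xi$ be the $a\times b$ matrix of $(h,h')\mapsto H_{\Phi(h,h')}(Y,X)$. By (3),
$$\|\mathbb E\Xi\Xi^t\|\le Cb,\qquad\|\mathbb E\Xi^t\Xi\|\le Ca,\qquad\big\||\Xi|\big\|_{L^t}\le Ct^C\sqrt{ab}.$$
Truncate at $|\Xi|\le C\ell^C\sqrt{ab}$. With high probability no observation is changed, and the mean changes by at most $1/n$. The matrix Bernstein inequality [24] bounds the deviation by $\lesssim\sqrt{(a+b)/n}+\sqrt{ab}/n$. The second term is absorbed because $a+b\le n$. The proof for $\hat\Gamma$ is the same. ∎

**Lemma 5.4.** *Let $M$ and $\hat M$ be symmetric, with $\|\hat M-M\|\le\eta$.*

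*(i) If $M\succeq0$ has rank at most $k$, and $P$ projects on the top $k$ eigenvectors of $\hat M$, then $\operatorname{tr}((I-P)M)\le2k\eta$.*

*(ii) Let $\mathcal E$ be spanned by the eigenvectors of $\hat M$ with eigenvalue at least $2\eta$. Then $\dim\mathcal E\le|M|^2/\eta^2$, and for every $z$,*
$$\langle z,Mz\rangle\le(|M|+\eta)|P_{\mathcal E}z|^2+3\eta|z|^2.$$

*Proof.* For (i), use $\operatorname{tr}(P\hat M)\ge\operatorname{tr}(P_*\hat M)$, where $P_*$ is a projector of rank $k$ whose range contains that of $M$. For (ii), Weyl's inequality bounds the dimension, and the spectral decomposition of $\hat M$ gives the inequality. ∎

### 5.2. Step 1: reduction of the dimension

Until Section 5.5, let $f\in\mathcal A(r,s)$, with $r$ and $s$ given.

**Standardization.** If $\Sigma$ is unknown, divide each response by its estimated standard deviation. In every cluster, the variance of $Y_l$ is at most $(1+L^2)\mathbb EY_l^2$. Each variance is therefore estimated with relative error $\lesssim n^{-1/2}$. In the new coordinates,
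$$|\operatorname{diag}(\Sigma+G)-I|\lesssim\sqrt{q/n}.\tag{5}$$
Since $G_{ll}\le L^2\Sigma_{ll}$, we obtain $cI\preceq\Sigma\preceq2I$, $|\beta_k|\le2L$ and $|\Sigma-I|\le C$. Lemma 5.3 now applies. The class and the total variation distance are invariant under this rescaling.

**Responses.** With known variances, put $\hat G=\hat\Gamma-I$, so that $\|\hat G-G\|\lesssim\sqrt{q/n}$.

With unknown variances, take the off-diagonal entries of $\hat G$ from $\hat\Gamma$. For the diagonal, use
$$G_{ll}=\sum_j\tfrac14\langle T_2,u_l^2v_j^2\rangle.$$
The terms are nonnegative, and at most $s$ are nonzero. If $s^2\le p$, sum the $s$ largest estimated terms, with error $\lesssim s/\sqrt n$. Otherwise sum all the estimated terms, with error $\lesssim\sqrt{p/n}$, since $\sum_ju_l^2v_j^2$ has norm $2\sqrt p$. Thus $\|\hat G-G\|\lesssim\sqrt{(q+S)/n}$.

Suppose that $r^2\le S$ and, if the variances are unknown, that $r^2\le q$. Let $\mathcal U$ be spanned by the top $q'=Kr\wedge q$ eigenvectors of $\hat G$. In every other case $N\ge qS$, and we take $\mathcal U=\mathbb R^q$ and $q'=q$. By Lemma 5.4(i), in all cases,
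$$\operatorname{tr}((I-P_{\mathcal U})G)\lesssim\varepsilon,\qquad q'S\le CN.$$

**Predictors.** If $s^2>p$, let $\hat J$ contain all predictors. Otherwise estimate
$$c_j=\sum_k\pi_k|P_{\mathcal U}\beta_ke_j|^2=\tfrac14\big\langle T_2,|P_{\mathcal U}u|^2v_j^2\big\rangle$$
with error $\lesssim\sqrt{q'/n}$, and let $\hat J$ index the $s$ largest estimates. Then $\sum_{j\notin\hat J}c_j\lesssim s\sqrt{q'/n}\lesssim\varepsilon$.

Let $\mathcal S$ be the space of matrices with range in $\mathcal U$ and nonzero columns in $\hat J$. We have shown that
$$|\hat J|\le S,\qquad\dim\mathcal S\le CN,\qquad\sum_k\pi_k|\beta_k-P_{\mathcal S}\beta_k|^2\lesssim\varepsilon.\tag{6}$$

### 5.3. Step 2: decomposition of a sum of squares

In this section all forms live on $\mathcal U\times\mathbb R^{\hat J}$. Put $b_k=\sqrt{\pi_k}P_{\mathcal S}\beta_k$. The restriction of $T_2$ to this space, which is an orthogonal projection, is
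$$F=\sum_kb_k^2.$$
Let $\hat F$ be the restriction of $\hat T_2$.

Fix a candidate $a=(a_1,\dots,a_K)\in\mathcal S^K$. Let $P(v)$ be the orthogonal projector on $\operatorname{span}(a_1v,\dots,a_Kv)$. For a standard Gaussian vector $g$, define
$$\mathcal I=\Big\{\sum_ka_kZ_k:Z_k\in\mathcal S\Big\},\qquad\bar P=\mathbb EP(g),\qquad\mathcal HZ=\mathbb E\big[P(g)Z(gg^t-I)\big].$$
Here $\mathcal I$ is a space of polynomials of bidegree $(2,2)$, and $\mathcal H$ is a symmetric operator on $\mathcal S$.

The next lemma is the key to the algorithm. Its constants do not depend on the size or the conditioning of $a$.

**Lemma 5.5.** *We have $|\bar P|^2\le K$ and $|\mathcal H|^2\le2K$ in Hilbert–Schmidt norm. For all $\Delta_1,\dots,\Delta_K\in\mathcal S$,*
$$\sum_k|\Delta_k|^2\le C\operatorname{dist}\Big(\sum_k\Delta_k^2,\mathcal I\Big)+\sum_k\langle\Delta_k,\mathcal H\Delta_k\rangle+\sum_k\langle\Delta_k,\bar P\Delta_k\rangle.\tag{7}$$

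*Proof.* We have $|P(g)|^2\le K$, which gives the first bound. Bessel's inequality gives $|\mathbb E[\varphi(g)(gg^t-I)]|^2\le2\mathbb E\varphi(g)^2$ for scalar $\varphi$. Summing over the entries of $P(g)$ gives the second bound.

Let $R=\sum_k\Delta_k^2-\sum_ka_kZ_k$, and write $R(u,v)=u^tR(v)u$ with $R(v)$ symmetric. Since $I-P(v)$ annihilates every $a_kv$,
$$(I-P(v))R(v)(I-P(v))=\sum_kz_kz_k^t,\qquad z_k=(I-P(v))\Delta_kv.$$
This matrix has rank at most $K$, so $\sum_k|z_k|^2\le\sqrt K|R(v)|$. Take $v=g$ and integrate. By Lemma 5.1,
$$\sum_k|\Delta_k|^2-\sum_k\mathbb E|P(g)\Delta_kg|^2\le C|R|.$$
Finally, $\mathbb E|P(g)\Delta g|^2=\langle\Delta,\mathcal H\Delta\rangle+\langle\Delta,\bar P\Delta\rangle$. Minimize over the $Z_k$. ∎

By Lemma 5.3, there is a known $\bar\varepsilon\lesssim\varepsilon$, with $\bar\varepsilon\ge\varepsilon$, such that on a fresh batch
$$\sup_{|Z|=|Z'|=1}|\langle\hat F-F,ZZ'\rangle|\le\bar\varepsilon,\qquad|P_{\mathcal I}(\hat F-F)|\le\bar\varepsilon.\tag{8}$$

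**Lemma 5.6.** *Let $\delta\ge C_1\bar\varepsilon$, with $C_1$ large enough. From $a$, $\delta$ and $\hat F$, one can compute in polynomial time a subspace $\mathcal V\subset\mathcal S$ of dimension at most $C$ with the following property. If $\Delta=b-a$ satisfies $\delta/2\le|\Delta|^2\le\delta$, then with high probability $\sum_k|P_{\mathcal V}\Delta_k|^2\ge c\delta$.*

*Proof.* One of the three terms on the right of (7) is at least $\delta/6$. We build one subspace for each term and let $\mathcal V$ be their sum. Fix a small constant $\eta$. Polynomially many simulated Gaussian vectors estimate $\mathcal H$ and $\bar P$ within $\eta$ in operator norm.

*First term.* Let $R=(I-P_{\mathcal I})F$. Since
$$F=\sum_ka_k(a_k+2\Delta_k)+\sum_k\Delta_k^2,$$
we have $R=(I-P_{\mathcal I})\sum_k\Delta_k^2$. Hence $|R|$ is the distance in (7), and $|R|\le2\delta$.

Define a symmetric operator $M$ on $\mathcal S$ by $\langle Z,MZ'\rangle=\langle R,ZZ'\rangle/\delta$. Expansion in monomials gives $|M|=2|R|/\delta\le4$. Moreover,
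$$\sum_k\langle\Delta_k,M\Delta_k\rangle=|R|^2/\delta.$$
By (8), replacing $F$ with $\hat F$ changes $M$ by at most $3\bar\varepsilon/\delta\le\eta$ in operator norm. If the first term of (7) is at least $\delta/6$, then $|R|\ge c\delta$, and Lemma 5.4(ii) gives the required subspace.

*Second term.* Apply Lemma 5.4(ii) to $\mathcal H$.

*Third term.* Apply Lemma 5.4(ii) to $\bar P$ and to the columns of the $\Delta_k$. This gives orthonormal vectors $h_1,\dots,h_t\in\mathcal U$, with $t\le C$. If the third term is at least $\delta/6$, then $\sum_{i,k}|\Delta_k^th_i|^2\ge c\delta$.

The matrix $M_i=\sum_kb_k^th_ih_i^tb_k$ has rank at most $K$. By (1), $z^tM_iz'=\frac14\langle F,ZZ'\rangle$ with $Z=h_iz^t$ and $Z'=h_iz'^t$. So (8) provides an estimate of $M_i$ within $\bar\varepsilon$. By Lemma 5.4(i), the span $\mathcal E_i$ of its top $K$ eigenvectors satisfies
$$\sum_k\operatorname{dist}(b_k^th_i,\mathcal E_i)^2\le2K\bar\varepsilon.$$
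Take the span of the matrices $h_iz^t$, with $i\le t$ and $z\in\mathcal E_i+\operatorname{span}_k(a_k^th_i)$. The squared norms of the projections of the $\Delta_k$ on this space sum to at least $c\delta-2Kt\bar\varepsilon\ge c\delta/2$.

If the resulting dimension exceeds the bound just proved, return $\mathcal V=\{0\}$. ∎

We now grow a tree of candidates. Repeated guessing in a small subspace follows the moment descent of Li and Liang [18]; see also [6].

Start from $a=0$ and $\delta=4L^2$. The children of $a$ are the points $a+z$, where $z$ runs over a $\sqrt{c\delta/2}$-net, containing $0$, of the ball of radius $\sqrt\delta$ in $\mathcal V^K$. Here $c\le1$ is the constant of Lemma 5.6. There are at most $C$ children.

If $|b-a|^2\le\delta$, some child $a'$ satisfies $|b-a'|^2\le(1-c/2)\delta$. Indeed, take $z=0$ when $|b-a|^2<\delta/2$, and otherwise take $z$ closest to the projection of $b-a$.

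Replace $\delta$ by $(1-c/2)\delta$ and repeat with a fresh batch, until $\delta<C_1\bar\varepsilon$. Lemma 5.6 is needed only at the node closest to $b$ in each generation. There are $O(\log n)$ generations, so the final list has at most $n^C$ elements. By (6), one of them satisfies
$$\sum_k|a_k-\sqrt{\pi_k}\beta_k|^2\lesssim\varepsilon.\tag{9}$$

### 5.4. Step 3: linearized fit

Bound (9) locates the parameters only to within $\sqrt\varepsilon$. This suffices because the error of a linearization is quadratic. He and Cheng [15] use the same separation of first and second order terms for location mixtures.

Enumerate positive weight vectors $\hat\pi$ on a grid of mesh $cn^{-2}$. For each $\hat\pi$ and each listed $a$, let $A_k\in\mathcal S$ be the projection of $a_k/\sqrt{\hat\pi_k}$ on the ball of radius $2L$. For one such pair, $|\hat\pi-\pi|\le Cn^{-2}$, and $(\beta_k)_k$ belongs to
$$\mathcal C=\Big\{B\in(\mathbb R^{q\times p})^K:\ |B_k|\le2L,\ \ \sum_k\hat\pi_k|B_k-A_k|^2\le C\ell^C\varepsilon\Big\}.$$
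We analyze this pair. For $1\le m\le2K$, put
$$\Lambda_m(B)=\sum_k\hat\pi_k\big(A_k^m+mA_k^{m-1}(B_k-A_k)\big).$$
For every $B\in\mathcal C$, the product inequality gives
$$\Big|\sum_k\hat\pi_kB_k^m-\Lambda_m(B)\Big|\le C\sum_k\hat\pi_k|B_k-A_k|^2\lesssim\varepsilon.\tag{10}$$

**Lemma 5.7.** *One can compute in polynomial time $\tilde T_m$ such that $|\tilde T_m-T_m|\lesssim\varepsilon$ with high probability.*

*Proof.* Let $V=\operatorname{span}_k(A_k^{m-1})$, and let $\mathcal W$ be spanned by the products of elements of $V$ with arbitrary bilinear forms. By (10), $\operatorname{dist}(T_m,\mathcal W)\lesssim\varepsilon$. It is enough to estimate $P_{\mathcal W}T_m$.

Elements of $V$ depend only on $P_{\mathcal U}u$ and $v_{\hat J}$. Identify vectors with linear forms. For any $J'\supset\hat J$, comparison of the degrees in $v_j$ and in $P_{\mathcal U^\perp}u$ gives the orthogonal decomposition
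$$\mathcal W=\Big(\bigoplus_{j\notin J'}\mathcal W_j\Big)\oplus\big(V\cdot\mathcal U\cdot\mathbb R^{J'}\big)\oplus\big(\mathcal U^\perp\cdot V\cdot\mathbb R^{J'}\big),\qquad\mathcal W_j=v_j\,V\cdot\mathbb R^q.$$

*First part.* If $s^2>p$, take $J'=\hat J$, and this part is absent. Otherwise, for $j\notin\hat J$, let $t_j=P_{\mathcal W_j}T_m$. It vanishes for $j\notin J$. Two batches give estimates $t_j+\xi_j$ and $t_j+\xi_j'$. Since $\dim\mathcal W_j\le Kq$, Lemma 5.3 gives
$$|\xi_j|\lesssim\sqrt{q/n},\qquad|\langle\xi_j,t_j\rangle|\lesssim\frac{|t_j|}{\sqrt n},\qquad|\langle\xi'_j,t_j+\xi_j\rangle|\lesssim\frac{|t_j+\xi_j|}{\sqrt n}.$$
So the score $\langle t_j+\xi_j,t_j+\xi'_j\rangle$ differs from $|t_j|^2$ by at most $|t_j|^2/2+\eta$, with $\eta\lesssim\sqrt q/n$.

Form $J'$ by adding to $\hat J$ the $s$ indices with largest scores, or all indices if fewer remain. If some $j\in J$ is omitted, an index outside $J$ was preferred to it, and so $|t_j|^2\le4\eta$. Estimating the first part by zero therefore gives squared error
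$$\lesssim s\sqrt q/n\le(s^2+q)/n\le\varepsilon^2.$$

*Second part.* Its dimension is at most $2Kq'S\le CN$. We use the projection of $\hat T_m$.

*Third part.* This space is isometric to $\mathcal U^\perp\otimes(V\cdot\mathbb R^{J'})$. The projection of $T_m$ is the matrix $(h,Q)\mapsto\langle\partial_hT_m,Q\rangle$, where $\partial_h$ is the derivative in $u$ along $h$. It vanishes when $h$ is orthogonal to the ranges of all the $\beta_k$, so its rank is at most $Kr$.

Lemma 5.3 estimates this matrix in operator norm with error $\lesssim\sqrt{(q+S)/n}$. Truncation to rank $Kr$ gives Frobenius error $\lesssim\sqrt{r(q+S)/n}\le\varepsilon$. ∎

Minimize the convex quadratic function $\sum_{m\le2K}|\tilde T_m-\Lambda_m(B)|^2$ over $\mathcal C$, to accuracy $1/n$. This takes polynomial time. Call the solution $\hat\beta$. The true matrices are feasible, so (10) and Lemma 5.7 give
$$\Big|T_m-\sum_k\hat\pi_k\hat\beta_k^m\Big|\lesssim\varepsilon,\qquad m\le2K.\tag{11}$$
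If $\Sigma$ is unknown, let $\hat\Sigma$ be $I-\operatorname{diag}\sum_k\hat\pi_k\hat\beta_k\hat\beta_k^t$, with diagonal entries clipped to $[c,2]$. By (5), (11) and Lemma 5.2, $|\hat\Sigma-\Sigma|\lesssim\varepsilon$. The same lemma shows that the fitted mixture is at distance $\lesssim\varepsilon$ from $f$.

### 5.5. Step 4: selection

We use the Scheffé tournament [9, Chapter 6]. From $M$ densities and $n'$ fresh observations, it selects, with probability $1-\eta$, a density whose distance to $f$ is at most nine times the smallest one plus $C\sqrt{\log(2M/\eta)/n'}$. The probabilities it needs can be simulated to the same accuracy in polynomial time.

Run Steps 1 to 3 for every $(r,s)$, and apply the tournament to all the fitted mixtures. This proves Theorem 3.2 for $\mathcal A$.

For Proposition 3.1, first standardize if the class is $\mathcal A$. Enumerate $J$, factor each $\beta_k$ through $\mathbb R^r$, and discretize the factors, weights and variances with mesh $(2npq)^{-C}$. By Pinsker's inequality, this gives a $1/n$-net in total variation with $\log M\lesssim D$. Apply the same tournament. ∎

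### 5.6. Proof of Theorem 3.2 for $\mathcal B$

We may assume that the number of clusters is known, since all values can be tried.

#### 5.6.1. Conditioned designs

Steps 1 to 3 remain valid when $X$ is conditioned on a known event $\Omega$, testable in polynomial time, of Gaussian probability at least $1-c_0$ for a small $c_0$.

To see this, equip the polynomials of degree at most $2K$ in $x$ with the Gaussian inner product. Define an operator $\mathcal M$ by $\langle\mathcal M\varphi,\psi\rangle=\mathbb E[\varphi\psi\mid\Omega]$. Hypercontractivity gives $\mathbb E[\varphi^2\mathbf 1_{\Omega^c}]\le C\sqrt{c_0}\,\mathbb E\varphi^2$. Hence $I/2\preceq\mathcal M\preceq2I$.

In every statistic, including those used for standardization, replace each Hermite polynomial $\varphi(X)$ by $(\mathcal M^{-1}\varphi)(X)$. This applies to $\varphi=1$ as well. The conditional mean given $X$ of the factor in $Y$ is a polynomial of degree at most $2K$. Therefore every statistic recovers the mean it has under the Gaussian design.

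The proof of (3) is unchanged, now with $\mathbb E|Q_X|^2\le4|P|^2$. Conditioning at most doubles absolute moments. Finally, simulation gives $\mathcal M$ within $1/n$ in operator norm in polynomial time. By the same proof, this adds a bias of at most $C|P|/n$. So (5) and Lemma 5.3 hold, and the three steps use the data only through them.

#### 5.6.2. Separation into groups

Call $(\alpha_k)_k$ a *$\rho$-approximation* if $|\alpha_k-\beta_k|\le\rho$ for all $k$, and each $\alpha_k$ has rank at most $r$ and at most $s$ nonzero columns. Suppose that one is given, with $\rho\ge1$.

Join $k$ and $k'$ when $|\alpha_k-\alpha_{k'}|\le C_2\rho\sqrt\ell$. The connected components are called groups. Let $\Omega$ be the event that
$$|(\alpha_k-\alpha_{k'})X|\ge c_2|\alpha_k-\alpha_{k'}|$$
for all $k,k'$ in different groups. For $|A|=1$,
$$\mathbb P(|AX|\le c_2)\le e\,\mathbb Ee^{-|AX|^2/c_2^2}\le e(1+2/c_2^2)^{-1/2}\le2c_2.$$
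So $\mathbb P(\Omega)\ge1-c_0$ for small $c_2$.

Keep the observations with $X\in\Omega$, and assign each to the group of the index minimizing $|Y-\alpha_kX|$. Suppose that the label is $k$ and that $k'$ is in another group, and put $z=(\alpha_{k'}-\alpha_k)X$. With high probability,
$$|Y-\alpha_{k'}X|^2-|Y-\alpha_kX|^2=|z|^2-2\langle z,(\beta_k-\alpha_k)X+E\rangle\ge|z|\big(|z|-C\rho\sqrt\ell\big).$$
This is positive when $C_2$ is large. Thus, with high probability, all assignments agree with the true groups, and we may analyze the samples defined by the true labels. Each contains a constant fraction of the observations.

In a group, choose one of its matrices $\alpha_k$ and call it $\alpha$. Put $\rho'=C_3\rho\sqrt\ell$, with $C_3$ large, and form
$$Y'=(Y-\alpha X)/\rho'+g,$$
where $g$ is independent standard Gaussian noise. This is a mixture with matrices $\beta'_k=(\beta_k-\alpha)/\rho'$ of norm at most $1$, and covariance $\Sigma'=I+\Sigma/\rho'^2\preceq2I$. Ranks and the number of variables are at most doubled, which changes $N$ by a constant factor.

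By Section 5.6.1, Steps 1 to 3 apply to this mixture. Its standardization changes norms only by constants. If $\Sigma=I$, then $\Sigma'$ is a known multiple of the identity.

#### 5.6.3. Descent through the scales

Run Steps 1 and 2 in each group, but stop the tree at $\delta=c\ell^{-3}$. Enumerate the weights on a grid of mesh $c\ell^{-2}$. There are $O(\log\ell)$ generations, hence at most $\ell^C$ candidates for all groups together.

The weights are at least $1/L$. After the transformation is undone, one candidate therefore has all its matrices within $\rho/(4\ell)$ of the $\beta_k$, provided $c$ is small enough. Keep the $s$ largest columns of each matrix, then truncate it to rank $r$. Each operation is a best approximation in a set containing $\beta_k$, so it at most doubles the error. One candidate is thus a $(\rho/\ell)$-approximation.

Start with $\alpha_k=0$ and $\rho=(npq)^L$, and iterate on every candidate with fresh data. After $O(\ell/\log\ell)$ rounds, the list contains a $1$-approximation. Its size is at most $e^{C\ell}$.

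Now take $\rho=1$ and run all three steps in each group. Set $\hat\beta_k=\alpha+\rho'\hat\beta'_k$ and $\hat\Sigma=\rho'^2(\hat\Sigma'-I)$, with diagonal entries clipped to $[1/L,L]$. Since $\rho'\lesssim1$, we have $|\hat\Sigma-\Sigma|\lesssim\varepsilon$ for the good candidate, and the estimate from one group can serve for all groups.

By (11) and Lemma 5.2, applied to $Y-\alpha X$, each group has a candidate at distance $\lesssim\varepsilon$ from its law under the Gaussian design. Mix the groups according to their observed frequencies. These have error $\lesssim n^{-1/2}$, because the label is independent of $X$. Step 4 completes the proof. ∎

### 5.7. Proof of Theorem 3.3 with known variances

In this section and the next, all constants are absolute.

#### 5.7.1. The prior

Choose $(a,t)$ among $(q,\,r\wedge\lfloor\sqrt p\rfloor)$ and $(r,\,s\wedge\lfloor\sqrt p\rfloor)$ to maximize $at^2$. Then $N_0/8\le at^2\le N_0\le n$. Put $\tau^4=cd^{-C}N_0/n$ and $\theta^2=\tau^2/t$.

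Divide the first $t^2$ predictors into $t$ cells of size $t$. For each cell $b$, draw $j_b$ uniformly in that cell and $g_b$ uniformly in $\{\pm a^{-1/2}\}^a\times\{0\}^{q-a}$, all independently. Set
$$\gamma_b=\theta g_be_{j_b}^t,\qquad\beta=\sum_b\gamma_b,\qquad\Sigma=I.$$
Then $|\beta|=\tau$, the rank is at most $a\wedge t\le r$, and $t\le s$ columns are nonzero. The observations are $Y_i=z_i\beta X_i+E_i$, with independent uniform signs $z_i$, and $T_2=\beta^2$.

By (1), $|\beta^2|^2\ge2\tau^4$. Also,
$$\mathbb E\beta^2=\frac{\tau^2}{at^2}\sum_{l\le a}\sum_{j\le t^2}u_l^2v_j^2$$
has squared norm $4\tau^4/(at^2)$. So the total variance of $\beta^2$ is at least $\tau^4$.

The terms of $\beta^2=\sum_b\gamma_b^2+2\sum_{b<b'}\gamma_b\gamma_{b'}$ lie in fixed, mutually orthogonal spaces. Fix one product $h=\gamma_{b_*}\gamma_{b_{**}}$, and call its one or two cells the *roots*. We show that degree $d$ reduces the mean squared error for $h$ by at most $\theta^4/4$ below its variance. Summing over the products then gives $\mathbb E|\hat T-T_2|^2\ge\tau^4/2$.

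#### 5.7.2. Reduction to cumulants

We use the following result of Schramm and Wein [22, Theorem 2.2 and Section 2.5]. Suppose that a random signal $\mu$ is observed with independent standard Gaussian noise, and that $h$ is a scalar target. Every polynomial $\hat h$ of degree at most $d$ satisfies
$$\mathbb E(\hat h-h)^2\ge\operatorname{Var}h-\sum_{k=1}^d\frac{|\kappa_k|^2}{k!},$$
where $\kappa_k$ is the tensor of joint cumulants of $h$ and $k$ coordinates of $\mu$. Their target is a function of $\mu$; the general case follows by conditioning $h$ on $\mu$. See Even, Giraud and Verzelen [12] for other uses of this bound in latent models.

We apply it conditionally on the predictors, with $\mu_i=z_i\beta X_i$, and sum over orthonormal coordinates of $h$. It suffices to prove that $\kappa_k=0$ for odd $k$ and that, for even $k$,
$$\mathbb E_X|\kappa_k|^2\le\theta^4(Ck)^{Ck}\,(n\theta^4/a)^{k/2}.\tag{12}$$
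Indeed, $n\theta^4/a=n\tau^4/(at^2)$, so suitable constants in the definition of $\tau$ make the sum at most $\theta^4/4$.

#### 5.7.3. Proof of (12)

For sequences $\mathbf i\in\{1,\dots,n\}^k$ and $\mathbf b\in\{1,\dots,t\}^k$, let $\kappa(\mathbf i,\mathbf b)$ be the joint cumulant tensor of $h$ and the vectors $z_{i_e}\gamma_{b_e}X_{i_e}$, $e\le k$. By multilinearity,
$$|\kappa_k|^2=\sum_{\mathbf i,\mathbf b,\mathbf b'}\langle\kappa(\mathbf i,\mathbf b),\kappa(\mathbf i,\mathbf b')\rangle.$$
Consider the bipartite multigraph with edges $(i_e,b_e)$ between observations and cells. The cumulant vanishes unless both of the following hold.

- Every observation has even degree. This follows by changing the sign of $z_i$.
- Every edge is connected to a root. Otherwise the arguments split into two independent families.

In particular, $k$ is even. We keep only triples for which both graphs satisfy these conditions. Let $\nu\le k/2$ be the number of distinct observations in $\mathbf i$.

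By the moment-cumulant formula, each cumulant is a linear combination of expectations of products, in which each factor is evaluated on one of several independent copies of the latent variables. The absolute values of the coefficients sum to at most $(Ck)^{Ck}$. Use separate, primed copies for the second cumulant. The inner product is then a combination of expectations of
$$\pm\,\langle h,h'\rangle\,\theta^{2k}\prod_{e\le k}\langle g_{(e)},g'_{(e)}\rangle\prod_{e\le k}X_{i_e,j_{(e)}}X_{i_e,j'_{(e)}}.$$
Here $(g_{(e)},j_{(e)})$ is a copy of $(g_{b_e},j_{b_e})$, and the primed variables are copies for the cell $b'_e$.

We have $|\langle h,h'\rangle|\le4\theta^4$. The Hölder and Khintchine inequalities give
$$\mathbb E\prod_e|\langle g_{(e)},g'_{(e)}\rangle|\le(k/a)^{k/2}.$$
By Wick's formula, the expectation over $X$ of the last product counts the pairings of its $2k$ factors in which paired factors have the same observation and the same column.

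Fix $\mathbf i$ and one of the at most $(2k)^k$ pairings. It contributes only if paired factors have the same observation and the same cell. Call a cell *shared* if it occurs in a pair made of a primed and an unprimed factor. If there are $\sigma$ shared cells, the columns agree with probability at most $t^{-\sigma}$, independently of the vectors $g$.

Call a cell of $\mathbf b$ *free* if it is neither shared nor a root. We claim that there are at most $k/2-\nu$ free cells. The edges at a free cell are paired among themselves, so each adjacent observation is joined to it by at least two edges. Take a spanning forest whose trees start at the roots. Every free cell is the child of an observation. An observation with $m$ free children has at least $2m$ edges to them and one edge to its parent. Its degree is even, hence at least $2m+2$. Summing the degrees proves the claim. The same bound holds for $\mathbf b'$.

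Consequently, $\mathbf b$ and $\mathbf b'$ together use at most $\sigma+k-2\nu$ cells other than the roots. For each $\sigma\le k$, there are at most $(2k+2)^{2k}t^{\sigma+k-2\nu}$ such pairs of sequences. There are at most $k^kn^\nu$ choices of $\mathbf i$. Therefore
$$\mathbb E_X|\kappa_k|^2\le(Ck)^{Ck}\,\theta^{4+2k}a^{-k/2}\sum_{\nu\le k/2}n^\nu t^{k-2\nu}.$$
Since $t^2\le n$, this proves (12). ∎

### 5.8. Proof of Theorem 3.3 with unknown variances

If $S\le q$, then $N\le2q(r^2\wedge S)\le2N_0$, and Section 5.7 applies. Assume $S>q$, so that $N\le2(r^2\wedge q)S$. Put
$$a=r\wedge\lfloor\sqrt q\rfloor,\qquad t=\lfloor\sqrt S\rfloor,\qquad\tau^4=cd^{-8}N/n.$$
Then $a\le t$ and $a^2t^2\ge N/32$. So $\lambda=n\tau^4/(at)^2$ is at most $32cd^{-8}$.

Let $W$ consist of $a$ rows of the orthogonal discrete cosine matrix of size $t$, multiplied by $\tau/\sqrt a$. Its rows are orthogonal, $|W|=\tau$, and its squared entries are at most $2\tau^2/(at)$.

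Form $a$ cells of $a$ responses and $t$ cells of $t$ predictors. Choose one index uniformly and independently in each cell. Let $\beta$ equal $W$ on the chosen submatrix and zero elsewhere. Put $\Sigma=I-\beta\beta^t$. This matrix is diagonal, with entries in $[3/4,1]$, so the mixture belongs to both classes. The series (2) reduces to $\cosh(u^t\beta v)$.

Let $\mathbb P$ be the law of the sample under the prior, and let $\mathbb Q$ be the standard Gaussian law. Let $\mathcal L_{\beta,j}$ be the element of the $j$th Hermite chaos of $\mathbb Q$ that represents expectation given $\beta$ on that chaos. It vanishes unless $4$ divides $j$.

Take two independent draws $\beta$ and $\beta'$, with $U$ common rows and $U'$ common columns. They agree on their common submatrix $\beta_\cap$, and
$$|\beta_\cap|^2\le\omega:=2\tau^2UU'/(at).$$
Only monomials in common variables contribute to inner products. Hence
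$$0\le\langle\beta^m,\beta'^m\rangle=|\beta_\cap^m|^2\le(m!)^2\omega^m.$$
Multiplying the series of the $n$ observations gives
$$0\le\mathbb E_{\mathbb Q}[\mathcal L_{\beta,4k}\mathcal L_{\beta',4k}]\le\binom{n+k-1}{k}\omega^{2k}\le(n\omega^2)^k.\tag{13}$$
The variables $U$ and $U'$ are independent binomials with mean one, so their $m$th moments are at most $m^m$. The prior average $\mathcal L_{4k}$ of $\mathcal L_{\beta,4k}$ therefore satisfies $\|\mathcal L_{4k}\|_{L^2(\mathbb Q)}\le(8k^2\sqrt\lambda)^k$.

Let $\varphi$ have degree at most $d$. Hölder's inequality with exponents $1+1/d$ and $d+1$, followed by hypercontractivity, gives
$$|\mathbb E_{\mathbb P}\varphi^2-\mathbb E_{\mathbb Q}\varphi^2|\le\sum_{1\le k\le d/2}|\mathbb E_{\mathbb Q}\varphi^2\mathcal L_{4k}|\le e^2\,\mathbb E_{\mathbb Q}\varphi^2\sum_{1\le k\le d/2}(8d^2k^2\sqrt\lambda)^k.$$
For small $c$, this implies $\mathbb E_{\mathbb Q}\varphi^2\le2\mathbb E_{\mathbb P}\varphi^2$.

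Now let $\hat T$ have degree $d$. The Cauchy–Schwarz inequality, (13) and $\langle\beta^2,\beta'^2\rangle\le4\omega^2$ give
$$\big(\mathbb E\langle\hat T,\beta^2\rangle\big)^2\le\mathbb E_{\mathbb Q}|\hat T|^2\sum_{0\le k\le d/4}\mathbb E\big[4\omega^2(n\omega^2)^k\big]\le\frac{C\tau^4}{(at)^2}\,\mathbb E_{\mathbb P}|\hat T|^2.$$
Expand the squared error and minimize over $\mathbb E_{\mathbb P}|\hat T|^2$. This yields
$$\mathbb E|\hat T-\beta^2|^2\ge2\tau^4-C\tau^4/(at)^2\ge\tau^4,$$
once $N$ exceeds an absolute constant. ∎

### 5.9. Proof of Proposition 3.4

Under $f$, the law of $Y$ has bounded Kullback–Leibler divergence from $N(0,I)$. Under $f'$, it has bounded divergence from $N(0,\Sigma')$, by convexity. So there is $c>0$ such that an event of probability less than $c$ under either Gaussian law has probability less than $1/4$ under the corresponding mixture.

Since $\eta\le1/3$, it follows that $\mathrm{TV}(N(0,I),N(0,\Sigma'))\le1-c$. The Hellinger affinity of these two laws,
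$$\prod_l\Big(\frac{2\sqrt{\Sigma'_{ll}}}{1+\Sigma'_{ll}}\Big)^{1/2},$$
is then at least $c$. This gives $|\Sigma'-I|\le C$, and hence $|\beta_k'|\le C$.

Thus (3) holds under both $f$ and $f'$; its proof does not depend on the number of clusters. For $P$ of bidegree $(2,2)$ with $|P|=1$, Hölder's inequality gives
$$|\langle T_2-T_2',P\rangle|=2\Big|\int H_P\,(f-f')\Big|\le Ct^C\eta^{1-1/t}.$$
Take $t=2\log(1/\eta)$ and the supremum over $P$. ∎
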